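# How to deal the cards for sensitive multiple choice questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pair method of Lagerås and Lindholm, a respondent names her own party and a decoy drawn uniformly from the other $N-1$ parties. The decoys add a penalty $(1-p_i)/(N-2)$ to $n$ times the variance of the estimated share $p_i$. We show that most of this penalty disappears if the decoys come from a secretly shuffled deck. Each answer keeps its distribution, and the additional loss of privacy vanishes in large polls, even if all other respondents side with the interviewer. The penalty falls from order $N^{-1}$ to order at most $N^{-2}$. For pairs we determine the optimal limiting error exactly for a party's count in the sample, and to within $3/(N-2)^3$ for unbiased estimation of its share. For answers that name half of the parties, the penalty for a designated party can be made exponentially small in $N$.

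## 1 Introduction

A poll that protects its respondents usually needs more of them, as has been understood since Warner's randomised response technique [11]. For questions with many alternatives, Lagerås and Lindholm [6] proposed two methods in which the answer is a set containing the true choice. In the pair method the set consists of the respondent's party and a random decoy. In the list method it is a list shown by the interviewer, or its complement. The negative surveys of [4] are close relatives.

With $N$ parties and $n$ respondents, the main theorem of [6] gives an unbiased estimator for the pair method with

$$
n\operatorname{Var}[\hat p_i]=p_i(1-p_i)+\frac{1-p_i}{N-2}.\tag{1}
$$

The first term is the variance of a truthful direct poll. We call the excess over this term the *penalty*. With ten parties it doubles the variance for a party with 12.5% support.

Wang and Ding [10] studied general set-valued answers and obtained asymptotically efficient estimators. For related subset mechanisms in local differential privacy, optimality results are given in [8, 12]. In all these works the respondents randomise independently. Under that assumption (1) is the Cramér–Rao bound when the parties are equally large, so a better estimator alone cannot remove the penalty.

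We keep the answers and their individual distributions, but let the decoys be dependent. For pairs the instruction is simple. One party, for instance "Other", is declared the *reserve*. A deck with equally many cards for each remaining party is shuffled, and each respondent privately takes a card and keeps it. She names her own party and the one on the card. If they coincide, she uses the reserve as her decoy.

With the estimator of [6], this multiplies the penalty by $p_i$ for every party except the reserve (Theorem 1). A second unbiased estimator reduces it further (Theorem 2). The limit of what dependent cards can achieve is

$$
\frac1{N-1}\,\frac{p_iq_i}{p_i+q_i},\qquad q_i=\min_{j\ne i}p_j,
$$

in a sense made precise in Theorem 4. For answers naming $k\le N/2$ parties, the penalty for one designated party can be brought down to order $k\,p_i/\binom{N-1}{k-1}$ (Theorem 3).

Dependent randomisation is itself an old idea, and we discuss earlier uses in Section 4.3. It requires one assumption beyond [6]: the cards are prepared jointly and their order is kept secret. Whoever prepares them sees neither votes nor answers.

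## 2 Measures of anonymity and precision

### 2.1 Answers and cards

Let $N\ge3$ and $2\le k\le N-1$. The votes $T_1,\dots,T_n$ are independent with distribution $\boldsymbol p$, where all $p_t>0$. We write $p(S)=\sum_{t\in S}p_t$. The answer $R_r$ of respondent $r$ is an unordered set of $k$ parties containing $T_r$. Each vote allows

$$
L:=\binom{N-1}{k-1}
$$

answers. In the *independent method* the respondents choose among these uniformly and independently. For $k=2$ this is the pair method. For $k=N/2$, a single answer is distributed as the set disclosed in the balanced list method of [6]. We write $(T,R)$ for one vote and its uniform answer.

A *card* is a rule $c$ that assigns an answer $c(t)\ni t$ to every party $t$. In a *card scheme*, respondent $r$ holds a secret card $C_r$ and answers $R_r=C_r(T_r)$. The cards are independent of the votes but may have any joint distribution. In an *interactive* card scheme the rule on a card may also refer to earlier answers.

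### 2.2 Entropy and jeopardy

In [6], retained privacy is measured by the conditional entropy $H[T\mid R]$ in bits, by the posterior probabilities $\mathbb P(T=t\mid R)$, and by jeopardy. The last is the factor by which an answer changes the odds of a sensitive set of parties.

When cards are dependent, other respondents also carry information about $T_r$. We therefore condition on all the answers. We also consider an interviewer who knows $\mathcal O_r$, the cards, votes and answers of everyone except respondent $r$.

For the lower bound we need to measure how close an answer stays to uniform when the other cards are exposed. Let $\mathcal G_r$ consist of all cards except $C_r$, together with $T_1,\dots,T_{r-1}$, and put

$$
\kappa:=\frac Ln\sum_{r=1}^n\mathbb E\Big[\min_{|S|=k,\ t\in S}\mathbb P(R_r=S\mid T_r=t,\mathcal G_r)\Big].\tag{2}
$$

Then $0\le\kappa\le1$, and the independent method has $\kappa=1$.

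### 2.3 Variance

Put $V_i:=p_i(1-p_i)$. An estimator $\tilde p_i$ is *unbiased* if its mean is $p_i$ for every $\boldsymbol p$, and its penalty is $n\operatorname{Var}[\tilde p_i]-V_i$. We also consider the sample count

$$
X_i:=\#\{r:T_r=i\},
$$

which a truthful direct poll would reveal exactly.

For the independent pair method, the Fisher information of one answer at $\theta=0$ along the path $\boldsymbol p+\theta(\boldsymbol e_i-\boldsymbol p)$ is $\frac1{N-1}\sum_{j\ne i}(p_i+p_j)^{-1}-1$. Hence every unbiased estimator satisfies

$$
n\operatorname{Var}[\tilde p_i]\ \ge\ \frac{(1-p_i)^2}{\frac1{N-1}\sum_{j\ne i}(p_i+p_j)^{-1}-1}.\tag{3}
$$

The asymptotic variances of the efficient estimators in [10] obey the same bound. For uniform $\boldsymbol p$ it equals (1).

## 3 Packs and deals

A *pack* is a set of $L$ cards such that, for every $t$, each answer containing $t$ equals $c(t)$ for exactly one card $c$. A *deal* gives each respondent a card from the pack, with a joint distribution that is invariant under permuting the respondents and under permuting the pack. Let $x_c$ be the number of respondents who hold $c$. The *imbalance* of the deal is

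$$
\gamma:=\frac{\operatorname{Var}[x_c]}{n\frac1L(1-\frac1L)}.
$$

We use three deals.

- **Independent cards** reproduce the independent method, and $\gamma=1$.
- **A deck** has $M\ge n$ cards, with $M/L$ copies of each, dealt without replacement. The hypergeometric variance gives $\gamma=(M-n)/(M-1)$.
- **A soft deck** with parameter $0<\varepsilon\le1$ has a secret random composition. A sequence of $n$ cards has probability proportional to
$$
\exp\Big(-\frac{\varepsilon}{2(L-1)}\sum_{\{c,c'\}}|x_c-x_{c'}|\Big),
$$
where the sum is over unordered pairs of cards in the pack.

**Lemma 1.** *In any deal, each answer is uniform given the vote. If $f$ is a vector-valued function and $\bar f=\frac1n\sum_rf(R_r)$, then $\mathbb E[\bar f]=\mathbb E[f(R)]$ and*

$$
n\operatorname{Var}[\bar f]=W+\gamma B,
$$

*where $W=\mathbb E\big[\operatorname{Var}[f(R_1)\mid C_1]\big]$ and $B=\operatorname{Var}\big[\mathbb E[f(R_1)\mid C_1]\big]$.*

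A well balanced deal thus removes $B$, and the task is to find a pack and an estimator for which $W$ is small. Balance costs little privacy.

**Proposition 1.** *Let the pack be arbitrary.*

*(a) For a deck of $M$ cards, $\kappa\ge1-L/\sqrt{M-n+1}$, and*

$$
\begin{aligned}
H[T_r\mid R_1,\dots,R_n]&\ge H[T\mid R]-\frac{(L-1)\log_2(M+1)}M,\\
H[T_r\mid R_r,\mathcal O_r]&\ge H[T\mid R]-\log_2\Big(1+\frac{L-1}{M-n+1}\Big).
\end{aligned}
$$

*(b) For a soft deck, $\kappa\ge e^{-\varepsilon}$ and $\gamma\le4L^3/(n\varepsilon^2)$. For every outcome of the poll and every $t\in R_r$,*

$$
e^{-\varepsilon}\le\frac{\mathbb P(T_r=t\mid R_r,\mathcal O_r)}{\mathbb P(T_r=t\mid R_r)}\le e^{\varepsilon}.
$$

*Knowledge of $\mathcal O_r$ likewise changes any jeopardy by a factor of at most $e^\varepsilon$.*

In particular, soft decks with $\varepsilon=n^{-1/3}$ have $\gamma\to0$ and $\kappa\to1$, and all three privacy measures converge to their values for the independent method. Throughout, limits are taken as $n\to\infty$ with $N$ and $k$ fixed, and the constants in $O(\gamma)$ depend only on $N$ and $k$. Proposition 1 is proved in Appendix B, and the other results in Appendix A.

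## 4 Two methods with dealt cards: the reserve method and the ladder method

### 4.1 Reserve method

Fix a reserve party $d$. There is one card for each set $K$ of $k-1$ parties other than $d$, and a respondent with vote $t$ answers

$$
K\cup\{t\}\ \text{ if }t\notin K,\qquad K\cup\{d\}\ \text{ if }t\in K.
$$

These cards form a pack. Indeed, an answer $S\ni t$ arises only from $K=S\setminus\{d\}$ if $d\in S$, and only from $K=S\setminus\{t\}$ otherwise.

Let $\bar I_i$ be the fraction of answers that contain $i$, and put

$$
\hat p_i:=\frac{N-1}{N-k}\bar I_i-\frac{k-1}{N-k}.
$$

For $k=2$ this is the estimator of [6].

**Theorem 1.** *For any deal from the reserve pack, $\hat{\boldsymbol p}$ is unbiased. For distinct $i,j\ne d$,*

$$
n\operatorname{Var}[\hat p_i]=\frac{(N-1)p_i(1-p_i)+\gamma(k-1)(1-p_i)^2}{N-k},\tag{4}
$$

$$
n\operatorname{Cov}[\hat p_i,\hat p_j]=-\frac{(N-1)(N-k-1)p_ip_j+\gamma(k-1)(1-p_i)(1-p_j)}{(N-k)(N-2)}.\tag{5}
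$$

*If $\gamma\le1$, no linear combination of $\hat p_1,\dots,\hat p_N$ has a larger variance than under the independent method. At $\gamma=0$, (4) is the least variance of $\hat p_i$ over all non-interactive card schemes in which each answer is uniform given the vote.*

Taking $k=2$ and $\gamma=1$ recovers Theorem 1 of [6]. Taking $k=2$ and $\gamma=0$ replaces (1) by

$$
n\operatorname{Var}[\hat p_i]=p_i(1-p_i)+\frac{p_i(1-p_i)}{N-2}.
$$

For $k=N/2$ and $\gamma=0$, the variance (4) is less than twice that of a direct poll. No knowledge of $\boldsymbol p$ is needed.

**Remark.** The parties can also be treated alike. Use $N$ equal decks without spare cards, one for each choice of reserve, and estimate each party from the decks in which it is not the reserve. Every party then has variance $\frac N{N-k}V_i/n$.

For pairs, the answers that contain the reserve carry further information. Let $\hat u_{td}$ be the fraction of answers equal to $\{t,d\}$. Each

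$$
z_t:=(N-1)\hat u_{td}-\hat p_t,\qquad t\ne d,
$$

has mean $p_d$. Given a guess $\boldsymbol a$ of $\boldsymbol p$ with positive entries, define

$$
w_t:=\frac1{(N-1)a_t+(N-2)a_d},\qquad w:=\sum_{t\ne d}w_t,
$$

$$
\check p_i:=\hat p_i+a_iw_i\Big(z_i-\frac1w\sum_{t\ne d}w_tz_t\Big).
$$

**Theorem 2.** *Let $k=2$ and $i\ne d$. For any deal from the reserve pack and any guess, $\check p_i$ is unbiased. If $\boldsymbol a=\boldsymbol p$, then*

$$
n\operatorname{Var}[\check p_i]=V_i+p_ip_dw_i+\frac{N-1}{N-2}\,\frac{(p_iw_i)^2}{w}+O(\gamma).\tag{6}
$$

The coefficients of $\check p_i$ are bounded and continuous in $\boldsymbol a$. A consistent guess from an independent pilot poll of size $o(n)$ therefore preserves exact unbiasedness and gives the same limiting variance.

### 4.2 Ladder method

Often one sensitive party is the main object of the poll. For $k>2$, a pack designed for that party can do much better than (4). The idea is to give every card and every answer a level. An answer normally has the level of the card, but a supporter of the sensitive party answers one level lower. In a balanced deal the total level of the cards is known, so the total descent can be read off. Only the cards at the bottom level are uninformative.

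**Theorem 3.** *Let $2\le k\le N/2$ and fix a party $i$. Let $s$ be the least integer with*

$$
s\equiv L\pmod k,\qquad s\ge\frac{k(k-1)}{N-k}.
$$

*Then $1\le s\le2k-2<L$. There are a pack, integer levels $g(c)\ge0$ of which exactly $s$ are zero, and a function $\ell$ of the answer, such that*

$$
\ell(c(t))=g(c)-\mathbf 1\{t=i,\ g(c)>0\}\quad\text{for all }c,t.\tag{7}
$$

*Let $\bar g$ be the mean level in the pack. For any deal, the estimator*

$$
p_i^*:=\frac L{L-s}\Big(\bar g-\frac1n\sum_r\ell(R_r)\Big)
$$

*is unbiased, and*

$$
n\operatorname{Var}[p_i^*]=V_i+\frac s{L-s}V_i+O(\gamma).
$$

For $k=N/2$, the number $L$ is of order $2^N/\sqrt N$, so the limiting penalty is exponentially small. For $N=10$ and $k=5$ we have $L=126$ and $s=6$, and the limiting variance is 5% above that of a direct poll.

We have $s=1$ exactly when $L\equiv1\pmod k$ and $N\ge k^2$. The congruence holds whenever $k$ is a prime dividing $N$, since then $L=\prod_{j=1}^{k-1}(N-j)/j\equiv(-1)^{k-1}\equiv1\pmod k$.

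### 4.3 On relations to earlier methods

Using a randomising device without replacement goes back at least to Kim and Flueck [5], and Lemma 1 is the usual variance decomposition behind stratified sampling. Zheng et al. [13] correlate binary randomised responses within secret groups of two, keeping the marginal distributions fixed and accounting for collusion. Pathegama et al. [9] use correlated additive noise to approach the accuracy of a trusted curator for sums. The exponential weighting in the soft deck is borrowed from differential privacy [7].

If respondents could report arbitrary masked numbers, pads distributed in advance would give exact counts, following Chaum [3]. Here the answer must remain a truthful set with a prescribed distribution. Our contribution is the construction of packs under this restriction, together with a lower bound that quantifies its cost.

## 5 Evaluation of the two methods: optimality and a real-world example

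### 5.1 The smallest possible penalty

Let $q_i$ be the total share of the $k-1$ smallest parties other than $i$, and put

$$
\mu_i:=\frac1L\,\frac{p_iq_i}{p_i+q_i}.
$$

Since $q_i\le1-p_i$, we have $\mu_i\le V_i/L$. For pairs we also have $\mu_i\le(N-1)^{-2}$.

**Theorem 4.** *Fix $\boldsymbol p$ and a party $i$.*

*(a) For every $n$, every card scheme, interactive or not, and every function $\phi$ of the answers,*

$$
\frac1n\mathbb E[(\phi-X_i)^2]\ge\kappa\mu_i.\tag{8}
$$

*Every unbiased estimator satisfies*

$$
n\operatorname{Var}[\tilde p_i]\ge\frac{V_i^2}{V_i-\kappa\mu_i}\ge V_i+\kappa\mu_i.\tag{9}
$$

*(b) Suppose that $k=2$, or that Theorem 3 applies with $s=1$. Then there are card schemes with $\kappa\to1$ and functions $\phi$ for which the left side of (8) tends to $\mu_i$.*

*(c) For $k=2$, there are card schemes with $\kappa\to1$ and unbiased estimators whose limiting penalty is at most $\mu_i+3/(N-2)^3$. If the parties other than $i$ have equal shares, the limit $n\operatorname{Var}[\tilde p_i]\to V_i^2/(V_i-\mu_i)$ is attainable.*

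The constructions in (b) and (c) are tuned to $\boldsymbol p$, although the estimators in (c) are unbiased everywhere. For pairs, the reserve method with the smallest party as reserve attains (b) for all the other parties at once.

For $N$ equally large parties, the best penalty with independent pairs is $(N-1)/(N(N-2))\sim1/N$, by (1) and (3). By Theorem 4, the best limiting penalty with dependent pairs and $\kappa\to1$ is exactly

$$
\frac{N-1}{N(N-2)(2N-1)}\sim\frac1{2N^2},
$$

which is smaller by the factor $2N-1$.

### 5.2 The Swedish general election of 2014

Table 1 in Appendix C compares the methods on the election data used in [6], with "Other" as reserve. For the Sweden Democrats, the original pair method has a variance 97% above that of a direct poll. By (3), no unbiased estimator from independent pairs gets below 67%. For $\gamma=0$, Theorem 1 gives 12.5% and Theorem 2 gives 1.8%. The lower bound for $\kappa=1$ is 0.9%.

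As a finite example, deal $n=15\,000$ cards from a deck of $M=15\,300$. The standard deviation of $\hat p_i$ for this party falls from 0.384 to 0.292 percentage points, against 0.274 for a direct poll. The retained privacy, which is 0.74 bits in [6], falls by less than 0.008 bits. It falls by less than 0.04 bits if all other respondents reveal their cards and votes.

## 6 Concluding remarks

Most of the variance that anonymity adds to the pair method comes from drawing the decoys independently. A deck with a reserve party removes this part without changing what a single answer reveals.

For pairs, the optimal error for the sample count is determined for every $\boldsymbol p$. Two gaps remain for unbiased estimation. For pairs and general $\boldsymbol p$, our bounds differ by at most $3/(N-2)^3$. For $k>2$, the penalties in Theorem 3 and (9) differ by a factor $O(k)$ at uniform $\boldsymbol p$.

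We have assumed throughout that respondents follow the instructions. The ladder method also needs a look-up table on each card, which makes it better suited to a web survey than to an interview.

## A Proofs

We write $m=N-1$.

**Proof of Lemma 1.** Each card is uniform on the pack and independent of the vote, so each answer is uniform given the vote. This gives the mean.

Given all cards, the answers are independent, so the expected conditional variance of $\bar f$ is $W/n$. The conditional mean is $\frac1n\sum_cx_c\,\mathbb E[f(c(T))]$. By symmetry and $\sum_cx_c=n$, the covariance matrix of the counts is $\gamma$ times the multinomial one. The conditional mean therefore has variance $\gamma B/n$. ∎

**Proof of Theorem 1.** Put $\rho=(k-1)/m$, so that $\hat p_i=(\bar I_i-\rho)/(1-\rho)$. A uniform answer contains $i$ with probability $p_i+\rho(1-p_i)$, which proves unbiasedness.

For $i\ne d$ and a card $K$,

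$$
\mathbf 1\{i\in R\}=\mathbf 1\{i\in K\}+\mathbf 1\{i\notin K\}\mathbf 1\{T=i\}.
$$

Its conditional mean is $p_i+(1-p_i)\mathbf 1\{i\in K\}$. Since $K$ is a uniform $(k-1)$-subset of $m$ parties, these indicators have, for distinct $i,j\ne d$,

$$
\begin{aligned}
W_{ii}&=(1-\rho)V_i,&W_{ij}&=-\frac{(N-k)(N-k-1)}{(N-1)(N-2)}p_ip_j,\\
B_{ii}&=\rho(1-\rho)(1-p_i)^2,&B_{ij}&=-\frac{\rho(1-\rho)}{N-2}(1-p_i)(1-p_j).
\end{aligned}
$$

Lemma 1 and division by $(1-\rho)^2$ give (4) and (5). The comparison with the independent method also follows from Lemma 1, since $B$ is positive semidefinite.

Now take any non-interactive scheme with uniform answers, and let $\pi_r=\mathbb P(i\in R_r\mid C_r)$. Then $\pi_r\ge p_i$ and $\mathbb E[1-\pi_r]=(1-\rho)(1-p_i)$. Conditioning on all cards gives

$$
n\operatorname{Var}[\hat p_i]\ge\frac1{n(1-\rho)^2}\sum_r\mathbb E[\pi_r(1-\pi_r)]\ge\frac{V_i}{1-\rho}.\qquad∎
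$$

**Proof of Theorem 2.** All the $z_t$ have the same mean, so $\check p_i$ is unbiased.

Let $\boldsymbol a=\boldsymbol p$, and identify a card $C$ with the party written on it. For $t\ne d$ put

$$
A_t=\frac m{m-1}\mathbf 1\{T=t,\ C\ne t\},\qquad U_t=m\,\mathbf 1\{C=t,\ T\in\{t,d\}\}.
$$

The $2m$ events appearing here are disjoint, and $U_t=m\mathbf 1\{R=\{t,d\}\}$. Up to an added function of her card, which does not affect $W$, a respondent's term in the average $\check p_i$ is

$$
\psi=A_i+\sum_{t\ne d}\beta_t(U_t-A_t),\qquad\beta_t=p_iw_i\Big(\mathbf 1\{t=i\}-\frac{w_t}w\Big).
$$

Since $p_t+(m-1)(p_t+p_d)=1/w_t$, the conditional mean $\mathbb E[\psi\mid C=c]$ is a constant plus

$$
\frac m{m-1}\Big(\frac{\beta_c}{w_c}-p_i\mathbf 1\{c=i\}\Big)=-\frac m{m-1}\frac{p_iw_i}w.
$$

It therefore does not depend on $c$. As $\mathbb E[\psi]=p_i$, we get $W=\mathbb E[\psi^2]-p_i^2$. By disjointness,

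$$
\mathbb E[\psi^2]=\frac m{m-1}\Big(p_i-2p_i\beta_i+\sum_{t\ne d}\frac{\beta_t^2}{w_t}\Big)
=\frac m{m-1}\Big(p_i-p_i^2w_i+\frac{(p_iw_i)^2}w\Big).
$$

Finally, $\frac m{m-1}p_i(1-p_iw_i)=mp_i(p_i+p_d)w_i=p_i+p_ip_dw_i$. Lemma 1 gives (6). ∎

The next lemma is a case of Baranyai's theorem [1]. We include the standard flow argument; see [2].

**Lemma 2.** *Suppose we are given $\binom mh$ slots of size $h$ for each $h\in\{k-1,k\}$, divided into classes. Suppose the sizes in class $j$ sum to $mD_j$, with $D_j$ an integer. Then the subsets of $\{1,\dots,m\}$ of these two sizes can be placed bijectively in slots of their own size, so that every point lies in exactly $D_j$ sets of class $j$.*

**Proof.** We insert the points one at a time. After $v$ steps we require two things:

- each $A\subseteq\{1,\dots,v\}$ is the content of exactly $\binom{m-v}{h-|A|}$ slots of size $h$;
- each inserted point lies in exactly $D_j$ slots of class $j$.

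Both hold for $v=0$. For $v<m$, give a slot of size $h$ and content $A$ the weight $(h-|A|)/(m-v)\in[0,1]$. The weights in class $j$ sum to $D_j$, and those of type $(h,A)$ sum to $\binom{m-v-1}{h-|A|-1}$.

Regard the slots as edges of a bipartite multigraph between classes and types. By the integrality theorem for flows, there are weights in $\{0,1\}$ with the same sums. Insert $v+1$ in the slots of weight one. By Pascal's rule both requirements persist, and at $v=m$ they give the claim. ∎

**Proof of Theorem 3.** Since $0<k(k-1)/(N-k)\le k-1$, we have $1\le s\le2k-2$. Also $L\ge\binom{2k-1}{k-1}\ge2k-1$. Hence $J:=(L-s)/k$ is a positive integer.

Identify an answer $S$ with the subset $S\setminus\{i\}$ of the other $m$ parties. Call it *short* if $i\in S$ and *long* otherwise. These subsets have sizes $k-1$ and $k$. We prescribe the following classes.

| Class | Short sets | Long sets | $D_j$ |
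|---|---|---|---|
| $j=0$ | $s+k$ | $(N-k)s/k-(k-1)$ | $s$ |
| $0<j<J$ | $k$ | $N-k$ | $k$ |
| $j=J$ | $0$ | $N-1$ | $k$ |

The number of long sets in class 0 is nonnegative by the choice of $s$. It is an integer because $Ns\equiv NL=k\binom Nk\equiv0\pmod k$. In each class the sizes sum to $mD_j$. In total there are $s+kJ=\binom m{k-1}$ short sets and $(N-k)L/k=\binom mk$ long sets. Thus Lemma 2 applies. Let $\ell(S)$ be the class of $S$.

Make $D_j$ cards of level $j$ for each $j$, which gives $L$ cards in all, and assign their answers as follows.

- For a vote $t\ne i$, exactly $D_j$ answers of class $j$ contain $t$. Assign them bijectively to the cards of level $j$.
- For the vote $i$, assign $s$ short sets of class 0 to the cards of level 0. Exactly $k$ short sets then remain in each class $j<J$. Assign them to the cards of level $j+1$.

For every vote, each admissible answer is used exactly once. The cards therefore form a pack, and (7) holds by construction.

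By (7), $\mathbb E[\ell(R)]=\bar g-(1-s/L)p_i$, and the function $\ell$ has $W=(1-s/L)V_i$. Lemma 1 completes the proof. ∎

The lower bound rests on an inequality for a single card. For a function $y$ of the party, let $\operatorname{Var}_{\boldsymbol p}[y]=\min_b\sum_tp_t(y(t)-b)^2$.

**Lemma 3.** *Let $\sigma$ be a random card with $\mathbb P(\sigma(t)=S)\ge\omega$ whenever $|S|=k$ and $t\in S$. Let $f$ be a real function of an answer, and put $y(t)=f(\sigma(t))-\mathbf 1\{t=i\}$. Then*

$$
\mathbb E\big[\operatorname{Var}_{\boldsymbol p}[y]\big]\ge\omega\,\frac{p_iq_i}{p_i+q_i}.
$$

**Proof.** Let $S^*$ maximise $f$ among the answers containing $i$, and let

$$
A=\{t\in S^*\setminus\{i\}:\sigma(t)=S^*\}.
$$

We always have $y(i)\le f(S^*)-1$, whereas $y(t)=f(S^*)$ for $t\in A$. Therefore

$$
\operatorname{Var}_{\boldsymbol p}[y]\ge\min_b\big\{p_i(y(i)-b)^2+p(A)(f(S^*)-b)^2\big\}\ge\frac{p_i\,p(A)}{p_i+p(A)}\ge\frac{p_i\,p(A)}{p(S^*)}.
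$$

Now $\mathbb E[p(A)]\ge\omega(p(S^*)-p_i)$ and $p(S^*)-p_i\ge q_i$. Since $x/(p_i+x)$ increases with $x$, the claim follows. ∎

**Proof of Theorem 4.** *Part (a).* Let $\mathcal F_r$ be generated by all the cards and $T_1,\dots,T_r$, and put

$$
\Delta_r=\mathbb E[\phi-X_i\mid\mathcal F_r]-\mathbb E[\phi-X_i\mid\mathcal F_{r-1}].
$$

Orthogonality of martingale increments gives $\mathbb E[(\phi-X_i)^2]\ge\sum_r\mathbb E[\Delta_r^2]$.

The answers after the $r$th are determined by $R_1,\dots,R_r$, the later cards and the later votes. The later votes are independent of $\mathcal F_r$. Hence $\mathbb E[\phi\mid\mathcal F_r]$ is a function of $R_1,\dots,R_r$ and $C_{r+1},\dots,C_n$ alone. As $\mathcal G_r$ determines the earlier answers and the later cards, we may write

$$
\mathbb E[\phi\mid\mathcal F_r]=f_r(R_r),
$$

where the function $f_r$ is determined by $\mathcal G_r$.

Let $\sigma_r(t)$ be the answer that respondent $r$ would give with vote $t$. It is $\mathcal F_{r-1}$-measurable, and $T_r$ is independent of $\mathcal F_{r-1}$. Thus

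$$
\mathbb E[\Delta_r^2\mid\mathcal F_{r-1}]=\operatorname{Var}_{\boldsymbol p}\big[f_r(\sigma_r(\cdot))-\mathbf 1\{\cdot=i\}\big],
$$

and $\mathbb P(\sigma_r(t)=S\mid\mathcal G_r)=\mathbb P(R_r=S\mid T_r=t,\mathcal G_r)$. Apply Lemma 3 conditionally on $\mathcal G_r$, take expectations and sum over $r$. By (2), this proves (8).

Next let $\tilde p_i$ be unbiased and put $v=n\operatorname{Var}[\tilde p_i]$. Along the path $\boldsymbol p+\theta(\boldsymbol e_i-\boldsymbol p)$, the score of the votes at $\theta=0$ is $(X_i-np_i)/p_i$. Differentiating the mean of $\tilde p_i$ gives $\operatorname{Cov}[\tilde p_i,X_i]=V_i$, and in particular $v>0$. With

$$
\phi=np_i+n\frac{V_i}v(\tilde p_i-p_i),
$$

inequality (8) reads $V_i-V_i^2/v\ge\kappa\mu_i$. This gives (9).

*Part (b).* In both cases there is a pack satisfying (7) with a single card $c_0$ of level 0, and with $c_0(t)=S_0$ for all $t\in S_0$. Here $S_0$ consists of $i$ and the $k-1$ smallest other parties.

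For $k=2$, use the reserve pack with the smallest other party as reserve. Let $c_0$ be the card naming $i$, and take $g(c)=\mathbf 1\{c\ne c_0\}$ and $\ell(S)=\mathbf 1\{i\notin S\}$.

For $s=1$, use the ladder pack. Each $t\ne i$ lies in exactly one answer of class 0, so $c_0(t)=c_0(i)$ for all $t\in c_0(i)$. Relabel the other parties so that $c_0(i)=S_0$.

By the definition of a pack, no other card produces $S_0$. Put $\beta=p_i/(p_i+q_i)$ and

$$
\phi=n\bar g-\sum_r\ell(R_r)+\beta\,\#\{r:R_r=S_0\}.
$$

Then (7) gives

$$
\phi-X_i=\sum_r\big(\bar g-g(C_r)\big)+\sum_{r:\,C_r=c_0}\big(\beta\mathbf 1\{T_r\in S_0\}-\mathbf 1\{T_r=i\}\big).
$$

Given the cards, the terms of the second sum are independent, with mean zero and variance $p_i(1-\beta)=L\mu_i$. Their expected number is $n/L$. Hence

$$
\frac1n\mathbb E[(\phi-X_i)^2]=\mu_i+\gamma\operatorname{Var}[g(C_1)].
$$

Soft decks with $\varepsilon=n^{-1/3}$ give the claim.

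*Part (c).* Use the same soft decks and Theorem 2, with $\boldsymbol a=\boldsymbol p$ and $p_d=q_i\le1/m$. First,

$$
p_ip_dw_i-\mu_i=\frac{p_ip_d^2\,w_i}{m(p_i+p_d)}\le\frac{p_d}{m(m-1)}\,\frac{p_ip_d}{(p_i+p_d)^2}\le\frac1{4m^2(m-1)}.
$$

Next, $p_iw_i\le1/m$, and the Cauchy–Schwarz inequality gives

$$
\frac1w\le\frac1{m^2}\sum_{t\ne d}\frac1{w_t}=\frac{1+(m-2)p_d}m\le\frac2m.
$$

The third term of (6) is therefore at most $2/(m^2(m-1))$. The two bounds sum to less than $3/(N-2)^3$.

Finally, suppose that the other parties have equal shares, so that $p_i+mq_i=1$. Divide the respondents into $m$ groups of size $n/m+O(1)$, one for each reserve $d\ne i$, and use independent soft decks with $\varepsilon=n^{-1/3}$. Fix the constant $\beta=p_i/(p_i+q_i)$. In group $d$ take the mean of

$$
f_d(R)=\mathbf 1\{i\in R\}+\beta\mathbf 1\{R=\{i,d\}\},
$$

and let $F$ be the average of the $m$ group means. Under any vote distribution $\boldsymbol p'$,

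$$
\mathbb E[F]=\frac1m+\frac\beta{m^2}+\tau p_i',\qquad\tau:=\Big(1-\frac1m\Big)\Big(1+\frac\beta m\Big).
$$

Thus $\tilde p_i=(F-1/m-\beta/m^2)/\tau$ is unbiased.

Under $\boldsymbol p$, the conditional variance of $f_d$ is $V_i-m\mu_i$ on the card naming $i$, and $V_i$ on every other card. So $W=V_i-\mu_i$. Moreover,

$$
\frac{\mu_i}{V_i}=\frac1{m^2(p_i+q_i)}=\frac{\beta+m(1-\beta)}{m^2}=1-\tau.
$$

By Lemma 1, $n\operatorname{Var}[\tilde p_i]\to(V_i-\mu_i)/\tau^2=V_i^2/(V_i-\mu_i)$. ∎

## B Entropy and jeopardy calculations

**Proof of Proposition 1.** Let $C_{-r}$ denote the cards other than $C_r$, and put $\nu_c=\mathbb P(C_r=c\mid C_{-r})$. Given $\mathcal O_r$, the vote $T_r$ and the card $C_r$ are independent, with distributions $\boldsymbol p$ and $\nu$. Since the cards come from a pack, $\kappa=L\,\mathbb E[\min_c\nu_c]$.

*Part (a).* Here $\nu$ is the composition of the $M-n+1$ unseen cards, which form a simple random sample from the deck. Hence

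$$
\mathbb E\sum_c(L\nu_c-1)^2\le\frac{L(L-1)}{M-n+1}.
$$

Since $1-L\min_c\nu_c\le\big(\sum_c(L\nu_c-1)^2\big)^{1/2}$, the bound on $\kappa$ follows. With $I$ denoting mutual information, Jensen's inequality gives

$$
\begin{aligned}
H[T\mid R]-H[T_r\mid R_r,\mathcal O_r]&\le I[(T_r,C_r);\mathcal O_r]=I[C_r;C_{-r}]\\
&=\mathbb E\sum_c\nu_c\log_2(L\nu_c)\\
&\le\log_2\mathbb E\Big[L\sum_c\nu_c^2\Big]\le\log_2\Big(1+\frac{L-1}{M-n+1}\Big).
\end{aligned}
$$

For the remaining bound, deal the whole deck. The number of possible orders is the largest of at most $(M+1)^{L-1}$ multinomial coefficients with sum $L^M$. By exchangeability, $H[C_j\mid C_1,\dots,C_{j-1}]$ is nonincreasing in $j$. Writing $C^n=(C_1,\dots,C_n)$, and similarly for votes and answers, we get

$$
\frac1nH[C^n]\ge\frac1MH[C^M]\ge\log_2L-\frac{(L-1)\log_2(M+1)}M.
$$

Given the votes, the cards and the answers determine each other. Thus $H[R^n\mid T^n]=H[C^n]$, and by exchangeability and subadditivity,

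$$
nH[T_r\mid R^n]\ge H[T^n\mid R^n]\ge nH[T]+H[C^n]-nH[R].
$$

The claim follows because $H[T\mid R]=H[T]+\log_2L-H[R]$.

*Part (b).* Put $\lambda=\varepsilon/(2(L-1))$. Adding one card to given counts changes $\sum_{\{c,c'\}}|x_c-x_{c'}|$ by at most $L-1$. Hence $\nu_c/\nu_{c'}\le e^\varepsilon$ for all $c,c'$, and so $\kappa\ge e^{-\varepsilon}$.

Given $R_r=S$ and $\mathcal O_r$, the posterior probability of $t\in S$ is proportional to $p_t\nu_c$, where $c$ is the unique card with $c(t)=S$. Given $R_r=S$ alone, it is proportional to $p_t$. The bounds on posterior probabilities and on jeopardy follow.

To bound $\gamma$, number the cards of the pack, condition on $x_3,\dots,x_L$, and put $z=x_1-x_2$. On the integers with the parity of $x_1+x_2$, the conditional distribution of $z$ is proportional to $\eta(z)e^{-\lambda|z|}$, where

$$
\eta(z)=\binom{x_1+x_2}{x_1}\exp\Big(-\lambda\sum_{c\ge3}\big(|x_1-x_c|+|x_2-x_c|\big)\Big),
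$$

and $\eta(z)=0$ for $|z|>x_1+x_2$. The sum in the exponent is even and convex in $z$, so $\eta$ is even and nonincreasing in $|z|$. By Chebyshev's association inequality, dropping the factor $\eta$ can only increase the second moment.

For the weights $e^{-\lambda|z|}$, the second moment is $2/\sinh^2\lambda$ on the even integers and $1+2/\sinh^2\lambda$ on the odd integers. Consequently,

$$
\frac{2n\gamma}L=\mathbb E[z^2]\le1+\frac2{\lambda^2}\le\frac{8L^2}{\varepsilon^2}.\qquad∎
$$

## C Table

**Table 1.** Variance divided by that of a truthful direct poll of the same size. The shares, taken from [6], are 0.129, 0.310, 0.233, 0.061, 0.069, 0.057, 0.054, 0.046, 0.031 and 0.010. The last is "Other" and serves as reserve. The new methods are evaluated at $\gamma=0$, Theorem 2 with $\boldsymbol a=\boldsymbol p$, and (9) at $\kappa=1$. The ladder method uses a different pack for each party.

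| $k$ | Method | SD (12.9%) | S (31.0%) | FI (3.1%) |
|---|---|---|---|---|
| 2 | Pair method of [6] | 1.969 | 1.403 | 5.032 |
| 2 | Bound (3) for independent decoys | 1.672 | 1.354 | 3.296 |
| 2 | Reserve method, Theorem 1 | 1.125 | 1.125 | 1.125 |
| 2 | Reserve method, Theorem 2 | 1.018 | 1.010 | 1.050 |
| 2 | Bound (9) for card schemes | 1.009 | 1.005 | 1.029 |
| 5 | List method of [6] | 6.53 | 3.43 | 24.4 |
| 5 | Reserve method, Theorem 1 | 1.800 | 1.800 | 1.800 |
| 5 | Ladder method, Theorem 3 | 1.050 | 1.050 | 1.050 |
| 5 | Bound (9) for card schemes | 1.005 | 1.004 | 1.007 |
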